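# Gaussian quasi likelihood for mixtures of nonparametric autoregressions: a characterisation of the normal law

Claude

*Autonomous unpublished manuscript*

Mixtures of nonparametric regressions or autoregressions with a common innovation law can be fitted by a local Gaussian likelihood without assuming normality. We ask for which laws this works. Take two states with constant probabilities, a common constant variance and continuous, non-parallel curves. We prove that the true parameter solves the limiting likelihood equations throughout an interval if and only if the innovations are normal. No moment beyond the second is needed. For more states, the same holds for all curves outside a meagre set which does not depend on the law. If ordinary kernel averages converge, these results imply inconsistency of the local estimates and of non-degenerate limits of the kernel EM algorithm. Parallel curves admit non-normal exceptions. The proof rests on a Chebyshev property of the logistic function.

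**Keywords:** nonparametric autoregression; mixture; quasi likelihood; EM algorithm; characterisation of normality; Chebyshev system

*AMS Subject Classification:* 62G08; 62M10; 62E10

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be observations from a strictly stationary process which switches between $M\ge2$ regression functions:

$$Y_t=\sum_{k=1}^M Z_{tk}\{m_k(X_t)+\sigma_0\varepsilon_{tk}\}. \tag{1}$$

Here $X_t$ is real, and $X_t=Y_{t-1}$ gives a mixture of autoregressions. The hidden vector $Z_t$ is independent of $X_t$ and equals the $k$th unit vector with probability $\pi_k^0>0$. The innovations $\varepsilon_{tk}$ are i.i.d. and independent of $(X_t,Z_t)$. Their law $P$ has mean 0 and variance 1 and is otherwise arbitrary. We fix a compact interval $I$ on which $m=(m_1,\dots,m_M)$ is continuous. We call the curves *parallel* if every difference $m_k-m_l$ is constant on $I$.

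Franke, Stockis, Tadjuidje-Kamgaing, and Li (2011), henceforth FSTL, estimate the curves by a local Gaussian quasi likelihood. They stress that $P$ need not be normal. For a single state this is certainly so, as the method then gives the Nadaraya–Watson estimate. For several states, their consistency result (their Theorem A.3) assumes that the true parameter maximises the limit of the criterion. Which laws $P$ satisfy this assumption?

At one point $x$, the first-order conditions are finitely many linear constraints on $P$, and many laws meet them. A nonparametric model, however, confronts the same law with a continuum of gaps between the curves. We show that, *for two non-parallel curves, the normal law is the only one left*. This is true however short the interval, however little the gap varies and however far apart the curves lie. For $M\ge3$ we reach the same conclusion for generic curves.

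A continuum of constraints does not by itself force normality. If the state probabilities vary while the gap stays fixed, an infinite-dimensional family of laws survives, and we determine it exactly.

Section 2 relates the question to earlier work and describes the results for the local estimates. Section 3 treats the EM algorithm. Section 4 discusses parallel curves, heavy-tailed working densities and ARCH mixtures. The formal statements and all proofs are collected in the appendix.

## 2. The local quasi likelihood equations

In homogeneous models, Gaussian likelihoods give consistent means and variances under weak conditions (Gouriéroux, Monfort, and Trognon 1984). It is well known that mixtures can behave differently. Gray (1994) computes asymptotic biases for particular misspecifications, and Kitamura and Laage (2018) give this danger as a motive for nonparametric identification. Coretto and Hennig (2024) prove convergence to a population maximiser under general laws, and show that it reflects the true components when these are well separated. The theory of Huang, Li, and Wang (2013) and Xiang and Yao (2018) for nonparametric regression mixtures assumes normal errors. We know of no earlier description of all laws for which the bias vanishes.

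Let $\Theta$ be the open set of all $\vartheta=(\pi,\mu,\sigma)$, where $\pi$ is a positive probability vector, $\mu\in\mathbb R^M$ and $\sigma>0$. The true value at $x$ is $\vartheta_0(x)=(\pi^0,m(x),\sigma_0)$. With $\varphi$ the standard normal density, the criterion of FSTL and its limit are

$$R_N(x,\vartheta)=\sum_{t=1}^N W_{Nt}(x)\rho(Y_t,\vartheta),\qquad r(x,\vartheta)=E\{\rho(Y_1,\vartheta)\mid X_1=x\},$$

where

$$\rho(y,\vartheta)=\log\sum_{k=1}^M\frac{\pi_k}{\sigma}\varphi\Big(\frac{y-\mu_k}{\sigma}\Big),\qquad W_{Nt}(x)=\frac{K((x-X_t)/h)}{\sum_{j}K((x-X_j)/h)}.$$

We write

$$\tau_k(y,\vartheta)=\frac{\pi_k\varphi((y-\mu_k)/\sigma)}{\sum_l\pi_l\varphi((y-\mu_l)/\sigma)},\qquad \psi_k(y,\vartheta)=\tau_k(y,\vartheta)(y-\mu_k),$$

and $\psi=(\psi_1,\dots,\psi_M)$. Then $\Psi(x,\vartheta)=E\{\psi(Y_1,\vartheta)\mid X_1=x\}$ equals $\sigma^2\nabla_\mu r(x,\vartheta)$. If $\vartheta_0(x)$ maximises $r(x,\cdot)$ over any neighbourhood, we therefore have

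$$\Psi(x,\vartheta_0(x))=0. \tag{2}$$

For normal $P$, the true value is a global maximiser by Jensen's inequality. For non-normal $P$, Theorem A.5 shows the following.

* If $M=2$, Equation (2) can hold for only finitely many values of the gap $m_2(x)-m_1(x)$, $x\in I$.
* If $M\ge2$ and the curves are free in the sense below, Equation (2) fails somewhere in $I$, for every $\pi^0$.
* If $M\ge2$ and the curves are not parallel, Equation (2) fails somewhere in $I$, for almost every $\pi^0$.

The curves are *free* if, after renumbering, there is an open interval $J\subset I$ with two properties. First, $m_1<\dots<m_M$ on $J$. Second, zero is the only real analytic function on $(0,\infty)^{M-1}$ which vanishes at all the gap vectors

$$\gamma(x)=(m_2(x)-m_1(x),\dots,m_M(x)-m_{M-1}(x)),\qquad x\in J.$$

For $M=2$, free means non-parallel. For any $M$ and any finite $j\ge0$, the curves which are not free form a meagre subset of $C^j(I)^M$ (Proposition A.6).

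To pass from Equation (2) to the estimates, we assume only that kernel averages converge:

**(NW)** $K\ge0$ has compact support and $h\to0$. For interior points $x$ of $I$,
$$\sum_tW_{Nt}(x)g(Y_t)\to E\{g(Y_1)\mid X_1=x\}\quad\text{in probability}$$
whenever $g(y)$ is $y$, $y^2$ or one of the $\psi_k(y,\vartheta)$.

This is the analogue of condition (A5) of FSTL; compare Masry and Fan (1997) for sufficient mixing and moment conditions. Under (NW), wherever Equation (2) fails, all stationary points of $R_N(x,\cdot)$ stay away from the truth with probability tending to 1 (Theorem A.7). For $M=2$, the error is necessarily in the curves themselves. It cannot be confined to $\pi$ and $\sigma$.

Take, for instance, the curves simulated by FSTL, $m_1(x)=0.7x+2\varphi(10x)$ and $m_2(x)=2/(1+e^{10x})-1$. Their gap is analytic and non-constant, so it takes each value finitely often on $I$. With any non-normal innovation law for which (NW) holds, the pair of curves is estimated consistently at no more than finitely many points of $I$.

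## 3. Fixed points of the EM algorithm

The algorithm in Section 3 of FSTL keeps $\pi$ and $\sigma$ global and evaluates the state probabilities of $Y_t$ at the current curves at $X_t$. A fixed point $(\hat\pi,\hat m,\hat\sigma)$ satisfies, among other equations,

$$\sum_{t=1}^NW_{Nt}(x)\,\tau_k\big(Y_t,(\hat\pi,\hat m(X_t),\hat\sigma)\big)\,\{Y_t-\hat m_k(x)\}=0,\qquad k=1,\dots,M,\quad x\in I. \tag{3}$$

One might hope that biased values of $\hat\pi$ and $\hat\sigma$ could absorb the non-normality and leave the curves intact. Theorem A.7 excludes this for free curves. Let $P$ be non-normal, assume (NW), and confine $(\hat\pi,\hat\sigma)$ to a compact set of positive values. Then, with probability tending to 1, a fixed uniform neighbourhood of $m$ contains no solution of Equation (3). Trying further starting values does not help.

## 4. Exceptions and variants

### 4.1. *Parallel curves*

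If the curves are parallel and distinct, some non-normal laws do satisfy the maximisation assumption of FSTL on all of $I$. For two distinct curves, such laws thus exist exactly when the curves are parallel.

FSTL also allow state probabilities which depend on $x$. Suppose that $M=2$, that these probabilities range over an interval, and that the standardised gap is a constant $d\neq0$. Then Equation (2) holds throughout if and only if $e^{z^2/2}P(dz)$ has period $d$. Both facts are proved in Proposition A.8.

### 4.2. *Heavy-tailed working densities*

For robustness, FSTL suggest replacing $\varphi$ by a heavy-tailed density $q$. Theorem A.9 covers a class of $q$ containing all Student and logistic densities. If the curves are not parallel and $q$ is not exactly the density of $P$, then, for almost every $\pi^0$, the true parameter fails the limiting likelihood equations somewhere in $I$. Symmetry of $P$ makes no difference.

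### 4.3. *Mixtures of ARCH processes*

FSTL mention nonparametric versions of the ARCH mixtures of Wong and Li (2001) as a further application. Consider two states with zero means, constant probabilities and continuous volatility functions which are not proportional. The true parameter solves the limiting Gaussian likelihood equations on $I$ if and only if the squared innovations are $\chi_1^2$ (Theorem A.10).

## 5. Conclusion

For two non-parallel curves, and for generic curves in any number, the Gaussian quasi likelihood in model (1) is valid only when it is the true likelihood. Consistency without normality needs other methods, such as those of Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017), Kitamura and Laage (2018) or Aragam and Yang (2023).

We give no numerical lower bound for the bias, which may be small when the curves are far apart. Two cases also remain unsettled. For $M\ge3$ curves which are neither free nor parallel, we have not excluded a null set of exceptional $\pi^0$. For $M=2$ with probabilities and gap both varying, our argument requires arbitrarily small non-zero gaps.

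## Appendix

Besides model (1), we use the extension from the appendix of FSTL,

$$Y_t=\sum_{k=1}^MZ_{tk}\{m_k(X_t)+s(X_t)\varepsilon_{tk}\},\qquad \mathrm{pr}(Z_{tk}=1\mid X_t=x)=\pi_k^0(x), \tag{A1}$$

with positive functions $s$ and $\pi_k^0$. There, $\vartheta_0(x)=(\pi^0(x),m(x),s(x))$. We write $\varepsilon$ for a variable with law $P$, and $\Lambda(v)=e^v/(1+e^v)$ for the logistic function, whose inverse is logit.

The plan is to continue Equation (2) analytically to small gaps and to read off the moments of $P$ there. A Taylor expansion would presuppose that these moments exist. The next two results prove their existence and find their values at the same time.

### A.1. *An auxiliary result on the logistic function*

For an integer $\nu\ge0$, let $\mathcal T_\nu$ be the span of the $\nu+3$ functions

$$1,\ v,\ \dots,\ v^\nu,\ \Lambda(v),\ v\Lambda(v).$$

They form an extended Chebyshev system in the sense of Karlin and Studden (1966). The proof uses a zero count of the kind familiar for Euler splines; compare Schoenberg (1973).

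**Lemma A.1** *A non-trivial linear combination of these functions has at most $\nu+2$ real zeros, counted with multiplicity.*

*Proof* We use a standard consequence of Rolle's theorem:

(∗) A non-zero solution of a homogeneous third-order linear differential equation with constant coefficients and real characteristic roots has at most two real zeros, counted with multiplicity.

For $\nu=0$, multiplication by $1+e^v$ gives a non-trivial combination of $1,e^v,ve^v$, and (∗) applies.

Let $\nu\ge1$. As $\Lambda=1-1/(1+e^v)$, we may write the combination as $f=T+g$, where $T$ is a polynomial of degree at most $\nu$, $g(v)=\ell(v)/(1+e^v)$, and $\ell$ is affine. Suppose that $f$ has $n=\nu+3\ge4$ zeros $v_1,\dots,v_n$, listed with multiplicity. We show that $\ell=T=0$.

Using divided differences in $v$, put

$$F_j(a)=[v_{j+1},\dots,v_n]\,\{e^{av}g(v)\},\qquad 0\le a\le1,\quad j=0,\dots,n-1.$$

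Multiplying a function by $v-v_{j+1}$ removes the node $v_{j+1}$ from its divided difference. Hence

$$F_{j+1}=F_j'-v_{j+1}F_j. \tag{A2}$$

A divided difference on $i$ nodes annihilates polynomials of degree at most $i-2$. Since $(1+e^v)g=\ell$, this gives

$$F_j(1)=-F_j(0),\qquad j\le n-3. \tag{A3}$$

Also $F_0(0)=F_1(0)=0$, because $g=f-T$, $f$ vanishes at the nodes, and $\deg T\le n-3$.

We claim that each of $F_1,\dots,F_{n-3}$ has two distinct zeros in $[0,1)$. The function $F_0$ vanishes at 0 and 1. Rolle's theorem for $e^{-v_1a}F_0(a)$ gives a zero of $F_1$ in $(0,1)$, which proves the claim for $F_1$.

Now let $1\le j\le n-4$, and let $F_j$ vanish at $a_1<a_2$ in $[0,1)$. Extend $F_j$ and $F_{j+1}$ to the line by the rule $F(a+1)=-F(a)$. By Equations (A2) and (A3), the extension of $F_j$ is continuously differentiable and Equation (A2) persists. Rolle's theorem gives zeros of $F_{j+1}$ in $(a_1,a_2)$ and in $(a_2,a_1+1)$. They are distinct modulo 1, so the claim follows.

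Consequently, $F_{n-3}$ has at least three zeros in $[0,1]$, counted with multiplicity. Indeed, if it vanishes at 0, it also vanishes at 1. Otherwise its end values have opposite signs, so the number of its zeros is odd.

By Equation (A2) and $F_{n-1}(a)=e^{av_n}g(v_n)$, the function $F_{n-3}$ solves a third-order equation with characteristic roots $v_{n-2},v_{n-1},v_n$. By (∗) it is zero, and then so are $F_{n-2}$ and $F_{n-1}$. At $a=0$ this says $[v_{n-1},v_n]g=g(v_n)=0$. Thus $\ell$ has two zeros, counted with multiplicity, and $\ell=0$. Finally, $T=f$ has more than $\nu$ zeros, so $T=0$. ∎

**Proposition A.2** *Let $E|\eta|<\infty$, and let $\xi$ have moments of all orders. Let $(A_n,B_n)$ be independent of $\eta$ and of $\xi$, with $|A_n-1|+|B_n|\le c_n$ for constants $c_n\to0$. Put $S_n=A_n\eta+B_n$ and $S_n^*=A_n\xi+B_n$. Suppose that, for a bounded sequence $\lambda_n$ and a sequence $0\ne\delta_n\to0$,*

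$$E\{S_n^{\,i}\Lambda(\lambda_n+\delta_nS_n)\}=E\{(S_n^*)^i\Lambda(\lambda_n+\delta_nS_n^*)\},\qquad i=0,1,\quad n\ge1.$$

*Then all moments of $\eta$ exist and equal those of $\xi$.*

*Proof* Assume that the moments exist and agree up to an even order $\nu$. This is trivial for $\nu=0$. By independence, the moments of $S_n$ and $S_n^*$ also agree up to order $\nu$. Together with the hypothesis, this yields

$$Ef(\lambda_n+\delta_nS_n)=Ef(\lambda_n+\delta_nS_n^*)\qquad\text{for all }f\in\mathcal T_\nu. \tag{A4}$$

By Lemma A.1, the map $f\mapsto(f(\lambda),\dots,f^{(\nu+2)}(\lambda))$ is a bijection from $\mathcal T_\nu$ onto $\mathbb R^{\nu+3}$. Its inverse is continuous in $\lambda$ by Cramer's rule. For $j\in\{\nu+1,\nu+2\}$ there are therefore $f_{jn}\in\mathcal T_\nu$, with coefficients bounded in $n$, such that

$$|f_{jn}(\lambda_n+u)-u^j|\le C|u|^{\nu+3},\qquad |u|\le1.$$

Elements of $\mathcal T_\nu$ grow at most like $|u|^{\max(\nu,1)}$. Enlarging $C$, we get $|f_{jn}(\lambda_n+u)|\le C|u|^j$ for all real $u$ and all $n$. Hence

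$$\delta_n^{-j}f_{jn}(\lambda_n+\delta_nS_n)\to\eta^j,\qquad |\delta_n^{-j}f_{jn}(\lambda_n+\delta_nS_n)|\le C'(1+|\eta|)^j,$$

and likewise for $S_n^*$ and $\xi$.

The function $f_{\nu+2,n}$ has a zero of order $\nu+2$ at $\lambda_n$. By Lemma A.1 it has no other zero. As $\nu$ is even, it is non-negative on the whole line. We insert it in Equation (A4) and divide by $\delta_n^{\nu+2}$. Fatou's lemma on the left and dominated convergence on the right give

$$E\eta^{\nu+2}\le E\xi^{\nu+2}<\infty.$$

Dominated convergence now applies on both sides of Equation (A4), for both values of $j$. It gives $E\eta^j=E\xi^j$ for $j=\nu+1,\nu+2$, which completes the induction. ∎

### A.2. *A characterisation of the normal law*

**Lemma A.3** *Let $E|\eta|<\infty$, and let $a_j,b_j$, $j=1,\dots,M$, be real analytic on an open set $U\subset\mathbb R^n$. Assume either that the $b_j$ take distinct values at every point of $U$, or that they are all constant. Then*

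$$w\mapsto E\Big\{\eta^i\,\frac{e^{a_k(w)+b_k(w)\eta}}{\sum_je^{a_j(w)+b_j(w)\eta}}\Big\},\qquad i=0,1,$$

*is real analytic on $U$.*

*Proof* It suffices to show that, on a complex neighbourhood of a given $w_0\in U$, the ratio is holomorphic and bounded uniformly in the real value $z$ of $\eta$.

In the first case, the real parts of the $b_j$ stay separated near $w_0$. So there is $z_0$ such that, for $|z|\ge z_0$, one term of the denominator exceeds in modulus twice the sum of the moduli of the others. For $|z|\le z_0$, compactness keeps the denominator away from zero on a smaller neighbourhood.

In the second case, $|\mathrm{Im}\,a_j|\le1$ near $w_0$. The modulus of the denominator is then at least $\cos1$ times the sum of the moduli of its terms. ∎

Let $E\eta=0$, $\alpha,\alpha_0\in(0,1)$ and $d\ne0$. Let $Z$ be a Bernoulli variable with mean $\alpha_0$, independent of $\eta$. Put

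$$S=\eta+dZ,\qquad \tau(y)=\Lambda(\operatorname{logit}\alpha+dy-d^2/2).$$

We shall reduce the likelihood equations to the pair

$$E\tau(S)=\alpha_0,\qquad E\{S\tau(S)\}=\alpha_0d. \tag{A5}$$

**Theorem A.4** *Let $E\eta=0$ and $\alpha=\alpha_0$. If $\eta$ is standard normal, Equation (A5) holds for all $\alpha$ and $d$. Conversely, $\eta$ is standard normal if Equation (A5) holds*

(i) *along a sequence $(\alpha_n,d_n)$ with $0\neq d_n\to0$ and $\alpha_n$ bounded away from 0 and 1, or*

(ii) *for one $\alpha$ and infinitely many $d$ in a bounded set.*

*Proof* For standard normal $\eta$, we have $\tau(S)=E(Z\mid S)$. The left-hand sides of Equation (A5) are then $EZ=\alpha$ and $E(SZ)=\alpha d$.

In case (i), apply Proposition A.2 with standard normal $\xi$, $A_n=1$, $B_n=d_nZ_n$, $\delta_n=d_n$ and $\lambda_n=\operatorname{logit}\alpha_n-d_n^2/2$, where $Z_n$ is Bernoulli with mean $\alpha_n$. The normal law is determined by its moments.

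In case (ii), the values of $d$ have an accumulation point. If it is 0, case (i) applies. Otherwise it lies in $(0,\infty)$ or $(-\infty,0)$. Both sides of Equation (A5) are analytic in $d$ on that half-line by Lemma A.3. The equations therefore hold on all of it, and case (i) applies again. ∎

*Remark 1* For two populations $\eta$ and $\eta+d$ with unit variance and $\alpha=\alpha_0$, the function $\tau$ is the posterior probability given by linear discriminant analysis. Equation (A5) consists of the population score equations for the logistic regression of $Z$ on $S$. Halperin, Blackwelder, and Verter (1971) gave non-normal examples in which the two methods differ. By Theorem A.4, they agree for infinitely many shifts in a bounded set only if the populations are normal.

### A.3. *The limiting likelihood equations*

For $E\eta=0$, define

$$G(\mu;\pi,\pi^0)=\sum_{l=1}^M\pi_l^0\,E\psi\big(\mu_l+\eta,(\pi,\mu,1)\big).$$

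In model (A1), with $\eta=s(x)\varepsilon/\sigma$,

$$\Psi\big(x,(\pi,m(x),\sigma)\big)=\sigma\,G\big(m(x)/\sigma;\pi,\pi^0(x)\big). \tag{A6}$$

The function $G$ is unchanged by a common shift of the $\mu_k$. By dominated convergence it is continuous, also where some $\mu_k$ coincide or some weights vanish. Moreover,

$$\tau_k\big(\mu_l+z,(\pi,\mu,1)\big)=\frac{\pi_ke^{\mu_kz-(\mu_k-\mu_l)^2/2}}{\sum_j\pi_je^{\mu_jz-(\mu_j-\mu_l)^2/2}}.$$

By Lemma A.3, $G$ is thus analytic in $\mu$ on $\{\mu_1<\dots<\mu_M\}$. For any fixed $\mu$, it is analytic in the positive weights.

Suppose that the states of positive weight occupy only the locations $0$ and $d\neq 0$. Let $\alpha$ and $\alpha_0$ be the total weights at $d$ under $\pi$ and $\pi^0$. The sums of the $G_k$ over the two groups of states are

$$E\{(1-\tau(S))S\}\qquad\text{and}\qquad E\{\tau(S)(S-d)\}. \tag{A7}$$

As $ES=\alpha_0d$, both vanish if and only if Equation (A5) holds. For $M=2$, we write $d(x)=\{m_2(x)-m_1(x)\}/s(x)$, with $s=\sigma_0$ in model (1).

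**Theorem A.5** *Let $P$ have mean 0 and variance 1, and not be normal.*

(a) *In model (1) with $M=2$, there is a set $D$, depending only on $P$ and $\pi^0$ and having finitely many points in each bounded interval, such that Equation (2) holds if and only if $d(x)\in D$.*

(b) *In model (A1) with $M=2$, for each $c>0$ there is $d_0=d_0(c,P)>0$ such that Equation (2) fails whenever $c\le\pi_2^0(x)\le1-c$ and $0<|d(x)|\le d_0$.*

(c) *In model (1) with free curves, for every positive probability vector $\pi$ and every $\sigma>0$ there is an interior point $x$ of $I$ with $\Psi(x,(\pi,m(x),\sigma))\ne0$.*

(d) *In model (1) with non-parallel curves, there is an interior point of $I$ at which Equation (2) fails for Lebesgue almost every $\pi^0$.*

*Proof* Equation (2) holds trivially if $d(x)=0$. Parts (a) and (b) then follow from Equations (A6) and (A7) and from cases (ii) and (i) of Theorem A.4, respectively.

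(c) Suppose that the assertion fails for some $(\pi,\sigma)$, and put $\eta=\sigma_0\varepsilon/\sigma$. As a function of the gaps of $\mu$, $G(\mu/\sigma;\pi,\pi^0)$ is analytic on $(0,\infty)^{M-1}$. It vanishes on $\gamma(J)$, so it vanishes identically.

Let all gaps but the first tend to zero. By continuity and Equation (A7), Equation (A5) holds for all $d>0$, with $\alpha=1-\pi_1$ and $\alpha_0=1-\pi_1^0$. Letting $d\to0$ in its first part gives $\alpha=\alpha_0$. By Theorem A.4, $\eta$ is normal, a contradiction.

(d) Put $\eta=\varepsilon$. For fixed $x$, the function $\pi^0\mapsto G(m(x)/\sigma_0;\pi^0,\pi^0)$ is analytic on the open simplex. Unless it vanishes identically, its zeros form a null set.

Suppose that it vanishes identically for every interior $x$. Choose $k,l$ with $m_l-m_k$ non-constant. By continuity, the function also vanishes at $\pi_k^0=\pi_l^0=1/2$. Then Equation (A5) holds with $\alpha=\alpha_0=1/2$ for an interval of values of $d$, contradicting Theorem A.4. ∎

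**Proposition A.6** *For every finite $j\ge0$, the tuples $m$ which are not free form a meagre subset of $C^j(I)^M$.*

*Proof* The tuples which take $M$ distinct values at some interior point form an open dense set, and we need only consider these.

Fix a numbering of the states, a compact interval $J$ inside $I$ with rational endpoints, a closed rational ball $B\subset(0,\infty)^{M-1}$ and $n\ge1$. Let $\mathcal F$ consist of the holomorphic functions $F$ on the complex $1/n$-neighbourhood of $B$ with $|F|\le1$ and $\max_B|F|\ge1/n$. Let $\mathcal E$ be the set of tuples such that $\gamma(J)\subset B$ and $F\circ\gamma=0$ on $J$ for some $F\in\mathcal F$. These countably many sets $\mathcal E$ cover the non-free tuples under consideration. Each is closed by Montel's theorem.

Suppose that $\mathcal E$ has non-empty interior. This interior contains a polynomial tuple whose gap vector $g$ has $g_1'(x_0)\ne0$ at an interior point $x_0$ of $J$. Choose $\beta_2,\dots,\beta_{M-1}>j$ such that $1,\beta_2,\dots,\beta_{M-1}$ are linearly independent over $\mathbb Q$. For small $\kappa>0$, the set $\mathcal E$ also contains a tuple with gap vector

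$$g(x)+\kappa\,(0,|x-x_0|^{\beta_2},\dots,|x-x_0|^{\beta_{M-1}}).$$

Let $F\in\mathcal F$ belong to this tuple. The power series $H(u,w)=F(g(x_0+u)+\kappa(0,w))$ is non-zero, since the inner map is locally invertible. Substituting $w_i=u^{\beta_i}$ turns distinct monomials into distinct powers of $u$, with finitely many exponents below any bound. The lowest non-zero term dominates as $u\downarrow0$. This contradicts $F\circ\gamma=0$. ∎

### A.4. *Inconsistency of the estimates*

**Theorem A.7** *Assume* (NW).

(a) *In model (A1), let Equation (2) fail at an interior point $x$ of $I$. There is $b>0$ such that, with probability tending to 1, $R_N(x,\cdot)$ has no stationary point with $\|\vartheta-\vartheta_0(x)\|\le b$. If $M=2$, there is $b'>0$ such that, with probability tending to 1, it has no stationary point in $\Theta$ with $\|\mu-m(x)\|\le b'$.*

(b) *In model (1), let the curves be free and $P$ non-normal. Let $\mathcal C$ be a compact set of pairs $(\pi,\sigma)$ with positive entries. There is $b>0$ such that, with probability tending to 1, Equation (3) has no solution with $(\hat\pi,\hat\sigma)\in\mathcal C$ and $\sup_I\|\hat m-m\|\le b$.*

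*Proof* On a compact convex set $\Theta_1\subset\Theta$, we have $\|\nabla_\vartheta\tau_k(y,\vartheta)\|\le C(1+|y|)$. So, for $\vartheta,\vartheta',\vartheta''\in\Theta_1$,

$$|\tau_k(y,\vartheta')(y-\mu_k'')-\psi_k(y,\vartheta)|\le C(1+y^2)\big(\|\vartheta'-\vartheta\|+\|\vartheta''-\vartheta\|\big). \tag{A8}$$

By (NW), $\sum_tW_{Nt}(x)(1+Y_t^2)$ converges in probability to a constant. Applying (NW) on a finite net of $\Theta_1$, we obtain

$$\sup_{\vartheta\in\Theta_1}\Big\|\sum_tW_{Nt}(x)\psi(Y_t,\vartheta)-\Psi(x,\vartheta)\Big\|\to0\quad\text{in probability}. \tag{A9}$$

(a) On a small closed ball around $\vartheta_0(x)$, $\|\Psi(x,\cdot)\|$ is bounded away from zero. The first assertion follows from Equation (A9).

At a stationary point, the likelihood equations give

$$\pi_k=\sum_tW_{Nt}\tau_k,\qquad \pi_k\mu_k=\sum_tW_{Nt}\tau_kY_t,\qquad \sigma^2=\sum_{t,k}W_{Nt}\tau_k(Y_t-\mu_k)^2,$$

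where $\tau_k=\tau_k(Y_t,\vartheta)$. Hence

$$\sum_k\pi_k\mu_k=\sum_tW_{Nt}Y_t,\qquad \sigma^2+\sum_k\pi_k\mu_k^2=\sum_tW_{Nt}Y_t^2 .$$

Let $M=2$. Since Equation (2) fails, $m_1(x)\ne m_2(x)$. For $\mu$ near $m(x)$, the last two identities express $(\pi,\sigma^2)$ continuously in terms of $\mu$ and the two averages. At $\mu=m(x)$ and at the limits of the averages, they give $(\pi^0(x),s^2(x))$. Thus, for small $b'$ and with probability tending to 1, a stationary point with $\|\mu-m(x)\|\le b'$ would lie within $b$ of $\vartheta_0(x)$.

(b) By Theorem A.5(c) and compactness, there are interior points $x_1,\dots,x_n$ and $c>0$ with

$$\max_i\big\|\Psi\big(x_i,(\pi,m(x_i),\sigma)\big)\big\|\ge c\qquad\text{on }\mathcal C .$$

Take a solution as in the statement, with $b\le1$. For large $N$, $W_{Nt}(x_i)>0$ implies $X_t\in I$ and $\|\hat m(X_t)-m(x_i)\|\le2b$. Equations (3), (A8) and (A9) then give

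$$\max_i\big\|\Psi\big(x_i,(\hat\pi,m(x_i),\hat\sigma)\big)\big\|\le C'b+o_p(1).$$

Here $C'$ does not depend on $b$, and the remainder does not depend on the solution. It suffices to choose $b<c/(2C')$. ∎

### A.5. *Parallel curves and other working models*

**Proposition A.8** (a) *In model (1), let the curves be parallel with $m_1<\dots<m_M$. Let $\Theta_0$ be a compact subset of $\Theta_<=\{\vartheta\in\Theta:\mu_1<\dots<\mu_M\}$ containing all $\vartheta_0(x)$, $x\in I$. There is a smooth, positive, non-normal density with mean 0 and variance 1 for which $\vartheta_0(x)$ is the unique maximiser of $r(x,\cdot)$ on $\Theta_0$, for every $x\in I$.*

(b) *Fix $d\ne0$. Equation (A5) holds with $\eta=\varepsilon$ for an interval of values $\alpha=\alpha_0$ if and only if the measure $e^{z^2/2}P(dz)$ is invariant under translation by $d$.*

*Proof* (a) Changing $x$ only shifts all locations by a bounded amount. It suffices to treat one $x$ and an arbitrary compact convex $\Theta_1\subset\Theta_<$ containing $\vartheta_0=\vartheta_0(x)$.

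Let $r_0$ be the limit criterion under normal innovations. Normal mixtures are identifiable on $\Theta_<$. Their Fisher information is non-singular, since the functions $y^i\varphi((y-\mu_k)/\sigma)$, $i\le2$, $k\le M$, are linearly independent. Therefore

$$r_0(\vartheta_0)-r_0(\vartheta)\ge c\|\vartheta-\vartheta_0\|^2\quad\text{on }\Theta_1,\ \text{for some }c>0.$$

Choose a smooth, compactly supported $g\ne0$ which is orthogonal to $1,z,z^2$ and to the $2M$ components of $\sum_l\pi_l^0\nabla_\vartheta\rho(m_l(x)+\sigma_0z,\vartheta_0)$. For small $\kappa>0$, $\varphi+\kappa g$ is a positive density with mean 0 and variance 1. Its criterion is $r_0+\kappa r_1$, where $r_1$ is smooth and $\nabla r_1(\vartheta_0)=0$. So $|r_1(\vartheta)-r_1(\vartheta_0)|\le C\|\vartheta-\vartheta_0\|^2$ on $\Theta_1$, and we take $\kappa<c/C$.

(b) Put $\omega=\alpha/(1-\alpha)$ and $L(y)=\varphi(y-d)/\varphi(y)$, so that $\tau=\omega L/(1+\omega L)$. The first part of Equation (A5) becomes

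$$E\frac{L(\varepsilon)}{1+\omega L(\varepsilon)}=E\frac1{1+\omega L(\varepsilon+d)}. \tag{A10}$$

If this holds on an interval, it holds for all $\omega>0$ by Lemma A.3. Monotone convergence as $\omega\downarrow0$ gives $EL(\varepsilon)=1$. Thus $L(y)P(dy)$ and the law of $\varepsilon+d$ are probability measures whose images under $L$ have the same Stieltjes transform. As $L$ is injective, the two measures coincide. Multiplication by $e^{(y-d)^2/2}$ shows that this is equivalent to the stated invariance.

Conversely, equality of these two measures gives $\tau(S)=E(Z\mid S)$ for every $\alpha$, and Equation (A5) follows. ∎

Examples for (b) are the densities $\varphi(1+\kappa g)$ with small $\kappa$, where $g\ne0$ is a trigonometric polynomial of period $d$ with $\int z^ig(z)\varphi(z)\,dz=0$ for $i=0,1,2$. Such periodic factors go back to Stieltjes' example for the log-normal moment problem. For these laws the set $D$ of Theorem A.5(a) contains $d\mathbb Z$. The word 'bounded' therefore cannot be dropped from Theorem A.4(ii).

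For a general working density, we assume:

**(Q)** $q$ is a positive density whose characteristic function has no zeros, and $\log q$ extends holomorphically, with bounded derivative, to a strip around the real axis.

Student and logistic densities of any scale satisfy (Q). Their characteristic functions are positive, and their logarithmic derivatives are rescaled versions of $z/(1+z^2)$ and $\tanh z$. Let $r_q$ be the limit criterion with $q$ in place of $\varphi$.

**Theorem A.9** *In model (1), let the curves be non-parallel. Let $q$ satisfy* (Q) *and not be the density of $P$. There is $x\in I$ such that, for almost every $\pi^0$, $\vartheta_0(x)$ is not a stationary point of $r_q(x,\cdot)$.*

*Proof* With $\mu=m(x)/\sigma_0$, stationarity in the weights means that

$$H_k(\mu,\pi^0)=\sum_l\pi_l^0\,E\frac{\pi_k^0q(\varepsilon+\mu_l-\mu_k)}{\sum_j\pi_j^0q(\varepsilon+\mu_l-\mu_j)}-\pi_k^0=0,\qquad k=1,\dots,M.$$

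By (Q), under small complex perturbations of $(\mu,\pi^0)$ all terms of the denominator have arguments in $[-1,1]$, uniformly in $\varepsilon$. As in Lemma A.3, $H$ is analytic for $\mu\in\mathbb R^M$ and positive $\pi^0$. It is also continuous on the closed simplex.

If the assertion fails, then $H(m(x)/\sigma_0,\cdot)$ vanishes identically for every $x\in I$. Put all weight on two states with a non-constant gap. We obtain Equation (A10), now with $L(y)=q(y-d)/q(y)$, for all $\omega>0$ and an interval of $d$. Analyticity for two states extends it to all real $d$. Letting $\omega\downarrow0$, we find that the measure $w(dy)=P(dy)/q(y)$ satisfies

$$\int q(y-d)\,w(dy)=1,\qquad d\in\mathbb R.$$

In particular, $w([d,d+1])\le1/\min_{[0,1]}q$ for all $d$. For continuous, compactly supported $\chi$, the function

$$u(t)=\int\chi(y-t)\,w(dy)-\int\chi(y)\,dy$$

is therefore bounded and continuous. By Fubini's theorem, $\int u(t)q(t-d)\,dt=0$ for all $d$.

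By Wiener's theorem (Rudin 1991, Chapter 9), the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Hence $u=0$ for every $\chi$, and $w$ is Lebesgue measure. So $P$ has density $q$, a contradiction. ∎

**Theorem A.10** *Let $Y_t=\sum_{k=1}^2Z_{tk}s_k(X_t)\varepsilon_{tk}$, with $Z_t$ and $\varepsilon_{tk}$ as in model (1). Let $s_1,s_2>0$ be continuous with non-constant ratio on $I$. Then $(\pi^0,s_1(x),s_2(x))$ is a stationary point of*

$$(\pi,\sigma_1,\sigma_2)\mapsto E\Big\{\log\sum_{k=1}^2\frac{\pi_k}{\sigma_k}\varphi\Big(\frac{Y_1}{\sigma_k}\Big)\,\Big|\,X_1=x\Big\}$$

*for every $x\in I$ if and only if $\varepsilon^2$ has the $\chi_1^2$ law.*

*Proof* The criterion depends on $P$ only through the law of $\varepsilon^2$, so sufficiency follows from the normal case.

For necessity, number the states so that $c=s_2^2(x)/s_1^2(x)$ covers an interval in $(1,\infty)$. Given $X_1=x$, the variable $Y_1^2/s_1^2(x)$ is distributed as $S=c^Z\varepsilon^2$, where $Z$ is Bernoulli with mean $\pi_2^0$. The working posterior probability of state 2 is $\Lambda(\lambda+\delta S)$, with

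$$\lambda=\operatorname{logit}\pi_2^0-\tfrac12\log c,\qquad \delta=\tfrac12(1-1/c).$$

Stationarity in $\pi$ and $\sigma_2$ gives

$$E\Lambda(\lambda+\delta S)=\pi_2^0,\qquad E\{S\Lambda(\lambda+\delta S)\}=\pi_2^0\,c.$$

By Lemma A.3 these equations extend to all $c>1$. They also hold when $\varepsilon^2$ is replaced by a $\chi_1^2$ variable $\xi$. We apply Proposition A.2 with $\eta=\varepsilon^2$, $A_n=(1+1/n)^Z$ and $B_n=0$. It shows that $\varepsilon^2$ has the moments of $\xi$, and these determine its law. ∎
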